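# A Short Proof of Convergence of Distributed and Asynchronous Surrogate Lagrangian Relaxation with Continued Branch-and-Cut Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed and asynchronous surrogate Lagrangian relaxation (DA-SLR) coordinates mixed-integer linear subsystems through prices computed from delayed and inexact subproblem solutions. The main theorem of Bragin, Yan, and Luh states that the prices converge to a dual optimum when delays are bounded and subproblems are treated by branch-and-cut subject to a surrogate optimality condition. This article gives a short proof whose only external tool is Hoffman's error bound for linear inequalities. The proof covers all admissible stepsize parameters and does not require the dual optimum to be unique. As in the original argument, branch-and-cut is understood to continue through its unexplored nodes from one call to the next. This reading matters: a three-variable example shows that the theorem is false if the solver may discard its tree after every improvement.**

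***Note to Practitioners*—When delays are bounded, a subproblem solver may be interrupted at its first improving solution, provided that it later resumes the same search. A solver that restarts instead can lead the prices to a wrong limit. Requiring each interrupted call to improve by a fixed positive margin removes this risk.**

***Index Terms*—Asynchronous algorithms, branch-and-cut, mixed-integer linear programming (MILP), surrogate Lagrangian relaxation.**

## I. Introduction

Systems made of many machines, parts, or generating units are often modeled as MILP problems in which a few constraints couple otherwise independent subsystems. Pricing these constraints splits the problem into small subproblems. In the DA-SLR method [1], a coordinator revises the prices whenever a subproblem solution arrives. That solution may be based on old prices, and it need only improve on its predecessor.

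The Main Theorem of [1] states that the prices nevertheless converge to a dual optimum. Its proof uses six propositions and a rate estimate from [2]. It builds an envelope of Lyapunov functions by induction and evaluates the resulting infinite products through gamma-function asymptotics.

The proof in this article rests on one observation. The steps tend to zero, so the prices are almost constant during the bounded number of iterations in which a solver completes a search. The stored solutions are therefore almost optimal at the current prices. Delay and inexactness reduce to a single vanishing error, and convergence follows by expanding two squared distances. No result of [1] or [2] is used.

One hypothesis needs to be made precise. The theorem in [1] speaks of solutions obtained by branch-and-cut, but does not say what happens to an interrupted search. The proof of [1, Proposition 1] takes the solver to continue through its unexplored nodes until it reaches the optimum. Under this reading, the theorem is proved here in full. Under the looser reading that admits any improving solution, the theorem is false.

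Section II reviews earlier work, Section III gives the proof, and Section IV gives the counterexample to the looser reading.

## II. Literature Review

### A. Surrogate Methods

Zhao, Luh, and Wang [3] showed that improving solutions can replace exact minimizers when the stepsizes use the optimal dual value. The first inequality in (12) below comes from their analysis. The stepsizes (7) and (8), which avoid that value, were introduced in [2] and carried to the asynchronous setting in [1]. Later work includes a level-based method [4] and a survey [5]. No other proof of the theorem of [1] is known to the author.

### B. Subgradient Methods with Errors and Delays

Step 2 below is the classical argument for vanishing, nonsummable steps, due to Polyak [6] and Shor [7]. Kiwiel [8] treats approximate subgradients, and Wang and Ren [9] use the same argument for consensus methods. The treatment of bounded delays as errors proportional to the stepsize follows Nedić, Bertsekas, and Borkar [10]. In Step 1, this idea is also applied to an unfinished branch-and-cut search.

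### C. Convergence to a Single Point

Convergence to one optimum, rather than to the optimal set, is usually derived from square-summable steps, as in [11, Proposition 3.4]. The steps of DA-SLR have order $k^{-1/M}$ and are not square-summable when $M\ge2$. Step 3 instead adapts the fact that a sequence approaching every point of a ball has finite length. This idea goes back to the relaxation method of Motzkin and Schoenberg [12]; see also [13, Ch. 5].

## III. Convergence of DA-SLR

Sections III-A to III-C describe the problem, the method, and the solvers. Equations (1)–(8) are numbered as in [1]. The proof is in Section III-D, and two extensions are in Section III-E.

### A. MILP System

Consider the problem

$$\min_{x\in X}\ \sum_{j=1}^I f_j(x_j) \tag{1}$$

$$\text{subject to}\quad g(x):=\sum_{j=1}^I g_j(x_j)=0. \tag{2}$$

Here $X=X_1\times\dots\times X_I$, and $X_j$ consists of the points $(y,z)$ of a bounded polyhedron for which $z$ is integral. The functions $f_j$ and $g_j:X_j\to\mathbb R^m$ are affine, and the problem is feasible. For multipliers $\lambda\in\mathbb R^m$, subproblem $j$ is

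$$\min_{x_j\in X_j} L_j(\lambda,x_j),\qquad L_j(\lambda,x_j):=f_j(x_j)+\lambda^Tg_j(x_j). \tag{3}$$

Write $L=\sum_jL_j$ and $q(\lambda)=\min_{x\in X}L(\lambda,x)$. The dual function $q$ is the minimum of finitely many affine functions, one for each vertex of the convex hull of $X$. It is bounded above by any feasible cost, so it attains a maximum $q^*$. The set of maximizers is denoted by $\Lambda^*$.

### B. The Method

Each subsystem calls its solver repeatedly. A call with multipliers $\lambda$ replaces the previous solution $x_j^-$ by a solution $x_j^+$ satisfying the surrogate optimality condition

$$L_j(\lambda,x_j^+)\le L_j(\lambda,x_j^-). \tag{4}$$

This form covers both cases allowed in [1]: a strict improvement, and the repetition of a solution that is already optimal.

At iteration $k$, the coordinator holds the latest delivered solutions $x^k=(x_1^k,\dots,x_I^k)$ and sets

$$\lambda^{k+1}=\lambda^k+s^kg^k, \tag{5}$$

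$$g^k=g(x^k). \tag{6}$$

Starting from $s^0>0$, the stepsizes are

$$s^k=\alpha_k\,\frac{s^{k-1}\|g^{k-1}\|}{\|g^k\|}, \tag{7}$$

$$\alpha_k=1-\frac1{Mk^{p}},\qquad p=1-\frac1{k^r},\qquad M>1,\quad 0<r<1. \tag{8}$$

If $g^k=0$, the update is skipped and the recursion (7), (8) does not advance. In that case put $s^k=0$.

Let $t_k=s^k\|g^k\|$ be the length of step $k$. By (7), the nonzero step lengths are, in order,

$$c_n=c_0\,\alpha_1\cdots\alpha_n,\qquad n=0,1,\dots,\quad c_0>0. \tag{9}$$

### C. Branch-and-Cut with Continued Search

The solver may be interrupted once it has an improving solution. At the next call, it takes up the open nodes with the new multipliers, keeping its previous solution as the incumbent. It starts a new tree only when the old one is exhausted. Solving every call to optimality is a special case.

The usual rules apply. Each call branches on or closes at least one node. Cuts remove no feasible point of a node. A node is closed only if it contains no point better than the incumbent at the multipliers in use. New solutions are vertices of node relaxations.

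The proof uses only two consequences of these rules.

**(B1)** *There is an $N$ such that, for every $j$ and every $v\in X_j$, any $N$ consecutive calls of solver $j$ include one that returns a solution at least as good as $v$ at the multipliers of that call.*

**(B2)** *The returned solutions belong to a finite set.*

To verify (B1), let $Z$ be the number of integer vectors $z$ in a box containing $X_j$. Each branching splits a set of these vectors into two nonempty parts, so a tree has fewer than $2Z$ nodes. Hence any $4Z$ consecutive calls include the complete search of some tree. The point $v$ lies in a leaf of that tree, and the call that closes this leaf returns a solution at least as good as $v$.

To verify (B2), note that a node relaxation containing a point $(y,z)$ with $z$ integral contains all points of $X_j$ with the same $z$. These points form a polytope, so a vertex $(y,z)$ of the relaxation is a vertex of that polytope. There are finitely many such polytopes.

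### D. Convergence Proof

*Assumption 1 (Boundedness):* There is a $C>0$ such that $\|g(x)\|\le C$ and $\|g(x)-g(x')\|\le C$ for all $x,x'\in X$.

This holds automatically because $X$ is bounded.

*Assumption 2 (Freshness):* There is a $D$ such that every subsystem delivers a solution in any $D$ consecutive iterations. Solutions arrive in the order computed, and one delivered at iteration $k$ was computed with some $\lambda^\tau$, $k-D\le\tau\le k$.

The second sentence spells out the protocol of [1], in which a solver begins its next call with multipliers broadcast after its previous delivery. It includes the case $\tau=k$, for which (4) is written in [1].

**Main Theorem:** *Let Assumptions 1 and 2 hold. Let the subproblem solutions satisfy (4) and be obtained by branch-and-cut with continued search or, more generally, by any solvers with properties (B1) and (B2). Then the multipliers generated by (5)–(8) converge to a point $\lambda^*\in\Lambda^*$. If the dual optimum is unique, (B2) is not needed.*

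The proof has three steps. Step 1 shows that the surrogate dual values approach the dual values. Step 2 shows that the multipliers approach $\Lambda^*$, which completes the proof when the optimum is unique. Step 3 rules out drift along $\Lambda^*$.

#### Step 1 (Vanishing of the Surrogate Error)

**Proposition 1 (Step Lengths):** *The lengths $t_k$ tend to zero. If only finitely many updates are skipped, then $\sum_kt_k=\infty$.*

*Proof:* Since $0\le p\le1$, we have $0<\alpha_n\le1-1/(Mn)$, so $c_n\to0$. Since $n^p/n=n^{-1/n^r}\to1$ and $M>1$, we have $\alpha_n\ge1-1/n$ for large $n$. Thus $nc_n$ is eventually nondecreasing, and $\sum_nc_n=\infty$. □

**Proposition 2 (Surrogate Error):** *The error $e_k:=L(\lambda^k,x^k)-q(\lambda^k)\ge0$ tends to zero.*

*Proof:* Fix $j$ and a large $k$, and consider the last $N$ calls of solver $j$ delivered by iteration $k$. By Assumption 2, each used multipliers $\mu$ that are at most $(N+1)D$ iterations old. Hence

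$$\|\mu-\lambda^k\|\le\eta_k:=t_{k-(N+1)D}+\dots+t_{k-1},$$

and $\eta_k\to0$ by Proposition 1. For such $\mu$ and any $a,b\in X_j$, Assumption 1 gives

$$L_j(\lambda^k,a)-L_j(\lambda^k,b)\le L_j(\mu,a)-L_j(\mu,b)+C\eta_k. \tag{10}$$

Let $v$ minimize $L_j(\lambda^k,\cdot)$. By (B1) and (10), one of the $N$ calls returned a solution whose value at $\lambda^k$ exceeds that of $v$ by at most $C\eta_k$. By (4) and (10), each later call adds at most $C\eta_k$ to this excess. Therefore

$$L_j(\lambda^k,x_j^k)\le L_j(\lambda^k,v)+NC\eta_k.$$

Summing over $j$ gives $e_k\le INC\eta_k\to0$. □

#### Step 2 (Convergence to the Optimal Set)

Hoffman's bound [14] states the following. If a finite system $a_i^T\lambda\ge b_i$ has a nonempty solution set $P$, then there is a $\nu>0$ such that

$$\nu\operatorname{dist}(\lambda,P)\le\max_i\,\max\{b_i-a_i^T\lambda,\,0\}\quad\text{for all }\lambda.$$

The set $\Lambda^*$ is defined by the inequalities $L(\lambda,x)\ge q^*$, where $x$ ranges over the vertices of the convex hull of $X$. With $d_k:=\operatorname{dist}(\lambda^k,\Lambda^*)$, it follows that

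$$q^*-q(\lambda^k)\ge\nu d_k. \tag{11}$$

Every $\mu\in\Lambda^*$ satisfies $L(\mu,x^k)\ge q^*$. Consequently,

$$(g^k)^T(\mu-\lambda^k)=L(\mu,x^k)-L(\lambda^k,x^k)\ge q^*-q(\lambda^k)-e_k\ge\nu d_k-e_k. \tag{12}$$

**Proposition 3 (Distance to the Optimal Set):** *The distances $d_k$ tend to zero.*

*Proof:* Fix $\varepsilon>0$ and put $\gamma=\nu\varepsilon/(2C)$. Choose $K$ such that $e_k\le\nu\varepsilon/2$ and $t_k\le\min\{\varepsilon,\gamma\}$ for all $k\ge K$.

Suppose that $k\ge K$ and $d_k\ge\varepsilon$, and let $\mu$ be the point of $\Lambda^*$ nearest to $\lambda^k$. By (12), $(g^k)^T(\mu-\lambda^k)\ge\nu\varepsilon/2$. Thus the update is not skipped, and $s^k\ge t_k/C$ gives

$$d_{k+1}^2\le\|\lambda^k+s^kg^k-\mu\|^2\le d_k^2-2\gamma t_k+t_k^2\le d_k^2-\gamma t_k. \tag{13}$$

If $d_k\ge\varepsilon$ for all $k\ge K$, then (13) contradicts $\sum_kt_k=\infty$. So $d_k<\varepsilon$ for some $k\ge K$.

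From then on, the distance stays below $2\varepsilon$. Indeed, it grows by at most $t_k\le\varepsilon$ when it is below $\varepsilon$, and it decreases by (13) otherwise. Since $\varepsilon$ was arbitrary, $d_k\to0$. □

#### Step 3 (Convergence to a Single Point)

*Proof of the Main Theorem:* If $\Lambda^*$ is a single point, Proposition 3 is the conclusion. Otherwise, let $A$ be the affine hull of $\Lambda^*$. Choose $\lambda^\circ$ and $\rho>0$ such that the closed ball of $A$ with center $\lambda^\circ$ and radius $\rho$ lies in $\Lambda^*$.

Let $\pi^k$ be the orthogonal projection of $\lambda^k$ onto $A$, and let $h^k$ be the component of $g^k$ parallel to $A$. Then

$$\|\lambda^k-\pi^k\|\le d_k,\qquad \pi^{k+1}=\pi^k+s^kh^k.$$

If $h^k\ne0$, apply (12) to $\mu=\lambda^\circ-\rho h^k/\|h^k\|\in\Lambda^*$. This gives

$$\begin{aligned}(h^k)^T(\lambda^\circ-\pi^k)&=(g^k)^T\big[(\lambda^\circ-\mu)+(\mu-\lambda^k)+(\lambda^k-\pi^k)\big]\\&\ge\rho\|h^k\|-e_k-Cd_k.\end{aligned} \tag{14}$$

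By (B2), $h^k$ takes finitely many values, while $e_k+Cd_k\to0$. Hence, for all large $k$,

$$(h^k)^T(\lambda^\circ-\pi^k)\ge\tfrac\rho2\|h^k\|, \tag{15}$$

which is also true when $h^k=0$. Put $\sigma_k=\|\pi^{k+1}-\pi^k\|\le t_k$. Multiplying (15) by $s^k$ and expanding the square gives, for all large $k$,

$$\|\pi^{k+1}-\lambda^\circ\|^2\le\|\pi^k-\lambda^\circ\|^2-\rho\sigma_k+\sigma_k^2\le\|\pi^k-\lambda^\circ\|^2-\tfrac\rho2\sigma_k. \tag{16}$$

Therefore $\sum_k\sigma_k<\infty$, and $\pi^k$ converges. Since $d_k\to0$, the multipliers $\lambda^k$ have the same limit, and it lies in the closed set $\Lambda^*$. □

### E. Practical Considerations

The following extensions are not needed for the Main Theorem.

*Inequality Constraints:* Suppose that some rows of (2) are inequalities "$\le0$". Their multipliers start nonnegative and are projected onto $[0,\infty)$ after (5), and $q$ is maximized subject to these sign constraints. Keep the definition $t_k=s^k\|g^k\|$. Steps 1 and 2 are unchanged, because projection is nonexpansive and the sign constraints can be added to the system in Hoffman's bound.

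In Step 3, the increment $\lambda^{k+1}-\lambda^k$ is now a nonnegative combination of $g^k$ and of coordinate vectors $u_i$ for which $0\le\lambda_i^k\le t_k$. Each such vector satisfies $u_i^T(\mu-\lambda^k)\ge-t_k$ for all $\mu\in\Lambda^*$. The calculation (14), with $t_k+d_k$ in place of $e_k+Cd_k$, therefore gives (15) for the component of $u_i$ parallel to $A$. Adding these inequalities with their weights and using the triangle inequality gives

$$(\pi^{k+1}-\pi^k)^T(\lambda^\circ-\pi^k)\ge\tfrac\rho2\sigma_k.$$

Thus (16) holds, and so does the theorem.

*Solvers That Restart:* A solver satisfying (B2) may discard its tree if every call either returns an optimal solution or satisfies (4) with a fixed margin $\delta>0$.

To see this, let $N$ bound the number of solutions that a solver can hold. Suppose that $N$ consecutive calls, the last delivered at iteration $k$, all return nonoptimal solutions. By (10), each lowers $L_j(\lambda^k,\cdot)$ by at least $\delta-C\eta_k$, which is positive for large $k$. This produces $N+1$ distinct solutions, a contradiction. Hence (B1) holds for all sufficiently late calls, which is all that Proposition 2 uses.

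## IV. Counterexample for Restarted Search

This section shows that condition (4) does not ensure convergence to the optimum when the search is restarted without a margin. The example has one subsystem, no delay, a unique dual optimum, and an exactly optimal initial solution.

*Problem Formulation:* Consider

$$\min\ \{-2u-3v\}\quad\text{subject to}\quad w+2v=0,$$

with local constraints $u,v\in\{0,1\}$, $w\in\{-1,0,1\}$, and $2u+2v\le3$. The point $(1,0,0)$ is feasible. Relaxing the equality gives

$$L=-2u+(2\lambda-3)v+\lambda w,\qquad q(\lambda)=\min\{-2,\ 2\lambda-3\}-|\lambda|.$$

The unique dual optimum is $\lambda^*=1/2$.

*Solver:* Every call starts at the root, generates no cuts, and searches depth first, taking the upper branch first. It stops at the first solution that satisfies (4) strictly.

Let $0<|\lambda|<1/2$. The root relaxation has the solution $(1/2,\,1,\,-\operatorname{sgn}\lambda)$. The branch $u=1$ gives $v=1/2$. Below it, the branch $v=1$ is infeasible, and the branch $v=0$ gives the integer solution $(1,0,-\operatorname{sgn}\lambda)$, with value $-2-|\lambda|$.

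If the previous solution was $(1,0,\operatorname{sgn}\lambda)$, with value $-2+|\lambda|$, the call stops here. The node $u=0$, which contains the subproblem optimum, is never visited.

*Initialization:* Take $M=2$, any $r\in(0,1)$, $s^0=1$, and $x^0=(1,0,-1)$. Then $c_0=1$, $c_1=1/2$, and $c_k$ decreases strictly to zero. Define

$$a_k=c_k-c_{k+1}+c_{k+2}-\cdots,$$

so that $0<a_k<c_k$ and $a_k+a_{k+1}=c_k$. Set $\lambda^0=a_0$. Since $a_0=1-a_1>1/2$, the point $x^0$ minimizes $L(\lambda^0,\cdot)$.

*Results:* For all $k$,

$$\lambda^k=(-1)^ka_k,\qquad x^k=\big(1,\,0,\,(-1)^{k+1}\big). \tag{17}$$

Indeed, if (17) holds at $k$, then $g^k=(-1)^{k+1}$ and

$$\lambda^{k+1}=(-1)^k(a_k-c_k)=(-1)^{k+1}a_{k+1}.$$

Thus $0<|\lambda^{k+1}|<1/2$ and $x^k=(1,0,\operatorname{sgn}\lambda^{k+1})$. The next call therefore reverses the sign of $w$, which proves (17) at $k+1$.

Assumptions 1 and 2 hold with $D=1$, property (B2) holds, and (4) is strict at every call. Nevertheless, $\lambda^k\to0\ne\lambda^*$. Of the hypotheses of the Main Theorem, only (B1) fails.

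The example also shows why Proposition 2 compares objective values rather than solutions. The subproblem minimizer jumps as $\lambda$ crosses zero, so it does not satisfy the Lipschitz estimate used in [1, eq. (22)].

## V. Conclusion

With bounded delays and a branch-and-cut search that continues between calls, DA-SLR is a subgradient method with a vanishing error. This gives a short proof that its multipliers converge to a single dual optimum, for all $M>1$ and $0<r<1$ and for any optimal set. The surrogate optimality condition alone does not suffice, because a restarted solver can alternate forever between two nonoptimal solutions. Continuing the search, or requiring a fixed margin of improvement, excludes this behavior.
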